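\documentclass[3p,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}

\title{The CARMA(p,q)-Hawkes model with a sign-changing kernel:\\ closed-form autocovariances and attainable autocorrelations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we remove the non-negativity of the kernel from the CARMA(p,q)-Hawkes model of Mercuri, Perchiazzo and Rroji, a restriction that excludes negative autocorrelations. We replace the intensity by its positive part. Under a stability condition that covers all their kernels and allows arbitrarily strong inhibition, we prove that the closed-form autocovariance of the increments remains valid up to an error that is exponentially small both in the baseline and in the lag. The error is zero for non-negative kernels. We then determine which dependence structures the model reproduces. A vector of $d$ numbers equals its first $d$ autocorrelations, exactly, if and only if the associated Toeplitz matrix is positive definite. The order $p=d+1$ always suffices, and it is optimal for the closed form. Moreover, after division by the mean, the autocovariance functions of the model are dense in $\ell^1$ among all summable autocovariance functions.
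\end{abstract}

\end{frontmatter}

\section{Introduction}

The process of \cite{hawkes1971} is a standard model for events that arrive in clusters, such as earthquakes, market orders and insurance claims. In many applications one records only the number of events in consecutive intervals of equal length. The model is then judged, and often fitted, through the autocorrelation function of these increments.

With an exponential kernel the autocorrelation decays monotonically \citep{dafonseca2014}. To obtain other shapes, \cite{mpr2022} let the intensity follow a continuous time autoregressive moving average (CARMA) equation driven by the process itself. Their main result is a closed form for the autocovariance of the increments (Propositions 6 and 7 of their paper). They complement it with strong mixing, deduced from \cite{cheysson2022}, and with a central limit theorem for the empirical autocovariances (Propositions 8 and 9). All these results require a non-negative kernel. This condition is hard to check beyond low orders, and it forces every autocorrelation to be non-negative, whatever the orders $p$ and $q$.

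The usual way to admit a sign-changing kernel $h$ is to take the positive part of the intensity. Stability was proved by \cite{bremaud1996} for $\int|h|<1$. Renewal properties and limit theorems for compactly supported kernels with $\int h^+<1$ are due to \cite{costa2020} and \cite{cattiaux2022}, and Erlang kernels are studied in \cite{duarte2019}. With several components, stationarity is even undecidable \citep{baeumer2026}. The positive part destroys the linear equations for the moments. In neuroscience the linear formulas are nevertheless used as an approximation \citep{pernice2011}, or corrected by formal expansions \citep{ocker2017}. For large intensities, \cite{gao2018} obtain Gaussian fluctuations of nonlinear Hawkes processes on bounded time intervals. Count series with flexible correlations can be built by other means \citep{jia2023}, and the realizability of correlations by general point processes is studied in \cite{kuna2007}. We know of no exponential error bound for the linear formula in the stationary regime, and of no description of the autocorrelations that a Hawkes model can attain.

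We provide both for the CARMA(p,q)-Hawkes model. Let $m$ and $m\,g(k)$ be the closed-form mean and autocovariance of the increments, where $m$ is proportional to the baseline and $g$ depends only on the kernel. Our main results are the following.
\begin{itemize}
\item[(i)] For sign-changing kernels that satisfy Assumption \ref{ass}, the true autocovariance $\gamma$ obeys $|\gamma(k)-m\,g(k)|\le Ce^{-c(m+k)}$ for large $m$ and all $k\ge0$. For non-negative kernels equality $\gamma=m\,g$ holds for every $m$, without the additional eigenvalue conditions of \cite{mpr2022} (Proposition \ref{prop:closed}).
\item[(ii)] Every positive definite pattern of $d$ autocorrelations is matched exactly, together with any sufficiently large mean, by a model of order $(d+1,d)$ (Proposition \ref{prop:exact}). The closed form cannot cover all such patterns with a smaller order (Proposition \ref{prop:order}).
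\item[(iii)] Every summable autocovariance function is approximated, at all lags simultaneously, by autocovariances of the model divided by their mean (Proposition \ref{prop:dense}).
\end{itemize}
The mixing property and the central limit theorem extend as well. For stationarity we adapt known tools, which are credited where they appear. What matters for (i) is that we obtain them with constants independent of the baseline.

Section \ref{sec:review} recalls the model and its closed form. Section \ref{sec:model} introduces the rectified model. Section \ref{sec:acf} treats its autocovariance and Section \ref{sec:range} the attainable autocorrelations. Section \ref{sec:concl} concludes, and three technical proofs are given in the appendices.

\section{The CARMA(p,q)-Hawkes process}\label{sec:review}

For integers $p>q\ge0$ consider the real polynomials
\[
a(\zeta)=\zeta^p+a_1\zeta^{p-1}+\dots+a_p,\qquad b(\zeta)=b_0+b_1\zeta+\dots+b_q\zeta^q .
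\]
Let $\A$ be the companion matrix of $a$, with ones above the diagonal and last row $[-a_p,\dots,-a_1]$. Let $\ee=[0,\dots,0,1]^\top$ and $\bb=[b_0,\dots,b_{p-1}]^\top$, where $b_j=0$ for $j>q$. In \cite{mpr2022} the counting process $N$ has intensity $\mu+\bb^\top X_{t-}$, where $\mu>0$ and
\begin{equation}\label{eq:X}
\dd X_t=\A X_t\,\dd t+\ee\,\dd N_t .
\end{equation}
The matrix $\At=\A+\ee\bb^\top$ is the companion matrix of $\tilde a=a-b$. The kernel and its resolvent are
\[
h(t)=\bb^\top e^{\A t}\ee,\qquad \psi(t)=\bb^\top e^{\At t}\ee,\qquad t\ge0 .
\]
Their Laplace transforms satisfy $\hat h=b/a$, $\hat\psi=b/\tilde a$ and $(1+\hat\psi)(1-\hat h)=1$. A matrix or polynomial is called \emph{stable} if all its eigenvalues or roots have negative real part.

A change of the time unit preserves the form and the orders of the model. We therefore take the length of the observation intervals to be one, and we write $Y_k=N((k-1,k])$ for the increments.

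Suppose that $\At$ is stable. For functions $v,w$ on $\R$ put $\langle v,w\rangle_k=\int v(t)w(t+k)\,\dd t$, and define
\begin{equation}\label{eq:u}
U(t)=\Big(1+\int_0^t\psi(s)\,\dd s\Big)\one_{\{t\ge0\}},\qquad u(t)=U(t)-U(t-1),\qquad g(k)=\langle u,u\rangle_k .
\end{equation}

\begin{lemma}\label{lem:g}
Let $\mathbf G$ solve $\At\mathbf G+\mathbf G\At^\top+\ee\ee^\top=\mathbf 0$ and let $\mathbf v=\ee+\mathbf G\bb$. Then
\begin{equation}\label{eq:g}
\begin{aligned}
g(0)&=1+2\,\bb^\top\At^{-2}\big(e^{\At}-\I-\At\big)\mathbf v,\\
g(k)&=\bb^\top\At^{-2}\big(e^{\At}-\I\big)^2e^{\At(k-1)}\mathbf v,\qquad k\ge1 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The function $u$ is the convolution of $\one_{[0,1)}$ with the measure $\delta_0+\psi(t)\dd t$. Convolving this measure with its reflection gives $\delta_0+c(|t|)\dd t$, where
\[
c(t)=\psi(t)+\int_0^\infty\psi(t+s)\psi(s)\,\dd s=\bb^\top e^{\At t}\mathbf v,
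\]
because $\mathbf G=\int_0^\infty e^{\At s}\ee\ee^\top e^{\At^\top s}\dd s$. Hence $g(k)=\one_{\{k=0\}}+\int(1-|t-k|)^+c(|t|)\,\dd t$, and integration gives \eqref{eq:g}.
\end{proof}

For $h\ge0$ and $\int h<1$, the mean of the increments is
\begin{equation}\label{eq:m}
m=\frac{\mu}{1-\hat h(0)},
\end{equation}
and $m\,g(k)$ is the autocovariance that \cite{mpr2022} compute in another form. In that case $\psi\ge0$, and so $g\ge0$. The expressions \eqref{eq:g} and \eqref{eq:m} also make sense for sign-changing kernels, and we refer to them as the \emph{closed form}.

\section{Rectified CARMA(p,q)-Hawkes model}\label{sec:model}

\subsection{Definition and stability condition}

\begin{definition}
A rectified CARMA(p,q)-Hawkes process is a pair $(X,N)$ that satisfies \eqref{eq:X} and in which $N$ has intensity $\lambda_t=(\mu+\bb^\top X_{t-})^+$, with $\mu>0$.
\end{definition}

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. If $\A$ is stable, then $\lambda_t\le\mu+C|X_0|+CN_{t-}$. The process therefore does not explode, and $X$ is a Markov process. Given $X_0$, the event that the jumps in $[0,t]$ occur exactly at $t_1<\dots<t_n$ has density
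\begin{equation}\label{eq:dens}
\prod_{i=1}^n\lambda_{t_i}\;\exp\Big(-\int_0^t\lambda_s\,\dd s\Big).
\end{equation}

Our stability condition is of fluid-limit type, as in \cite{dai1995}. Let $\varphi_t$ be the flow of the equation $\dot z=F_1(z)$, where
\[
F_m(z)=\A z+\ee\max\{\bb^\top z,-m\}.
\]

\begin{assumption}\label{ass}
The matrix $\A$ is stable, and there is $T\ge1$ such that $|\varphi_T(z)|\le|z|/4$ for all $z\in\R^p$.
\end{assumption}

The second requirement says that the origin is globally exponentially stable. It does not involve $\mu$. Part (b) below is the circle criterion of control theory \citep{zames1966}, and we include its short proof.

\begin{proposition}\label{prop:crit}${}$
\begin{itemize}
\item[(a)] Under Assumption \ref{ass}, $\At$ is stable and $\hat h(0)<1$. All pairs near $(a,b)$ satisfy $|\varphi_T(z)|\le|z|/3$ with the same $T$, and hence also satisfy Assumption \ref{ass}.
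\item[(b)] Assumption \ref{ass} holds if $\A$ is stable and $\re\hat h(i\omega)<1$ for all $\omega\in\R$. In particular it holds if $\A$ is stable and $\int|h|<1$.
\item[(c)] Assumption \ref{ass} holds if $\At$ is stable and $\re\big(1+\hat\psi(i\omega)\big)>0$ for all $\omega\in\R$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For small $z$ we have $\varphi_T(z)=e^{\At T}z$, so $\|e^{\At T}\|\le1/4$ and $\At$ is stable. Then $1-\hat h(0)=\tilde a(0)/a(0)>0$. A perturbation of size $\delta$ of the coefficients changes $F_1(z)$ by at most $C\delta|z|$. By Gronwall's lemma it changes $\varphi_T(z)$ by at most $C\delta|z|$.

(b) Since $\hat h(i\omega)\to0$ at infinity, $\sigma=\sup_\omega\re\hat h(i\omega)<1$. Put $z(t)=\varphi_t(z)$, $y=\bb^\top z(\cdot)$ and $w=\max\{y,-1\}$. Then $w^2\le wy$ and $y=y_0+h*w$, with $y_0(t)=\bb^\top e^{\A t}z$. Parseval's identity, applied to $w\one_{[0,t]}$, gives
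\[
\|w\|_{L^2(0,t)}^2\le\|w\|_{L^2(0,t)}\|y_0\|_{L^2}+\sigma\|w\|_{L^2(0,t)}^2 .
\]
Thus $\|w\|_{L^2}\le C|z|$. As $\A$ is stable, both $\|z(\cdot)\|_{L^2}$ and $\sup_t|z(t)|$ are at most $C|z|$. Restarting the flow at time $t$ gives $|z(T)|\le C|z(t)|$ for $t\le T$. Therefore $T|z(T)|^2\le C\|z(\cdot)\|_{L^2}^2\le C|z|^2$, and it suffices to take $T$ large.

(c) The function $1+\hat\psi=a/\tilde a$ is analytic in the closed right half-plane and tends to one at infinity. By the minimum principle its real part is positive there. Hence $a$ is stable, $1-\hat h=1/(1+\hat\psi)$ has positive real part, and (b) applies.
\end{proof}

Every kernel allowed in \cite{mpr2022} satisfies (b). So does $h(t)=b_0e^{-a_1t}$ with $a_1>0$ and any $b_0<a_1$, however negative. In general, the frequency condition in (b) asks that one polynomial in $\omega$ be positive.

\subsection{Stationarity and strong mixing of the increments}

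From now on Assumption \ref{ass} is in force, and $m>0$ is defined by \eqref{eq:m}. Put
\[
Z_t=X_t+m\A^{-1}\ee,\qquad M_t=N_t-\int_0^t\lambda_s\,\dd s,\qquad \xi_t=\max\{-m-\bb^\top Z_t,0\}.
\]
Then $\lambda_t=m+\bb^\top Z_{t-}+\xi_{t-}$, so $\xi$ is the amount added by the rectification. Equation \eqref{eq:X} takes three equivalent forms:
\begin{equation}\label{eq:Z}
\dd Z_t=\A Z_t\dd t+\ee(\dd N_t-m\,\dd t)=F_m(Z_t)\dd t+\ee\,\dd M_t=\At Z_t\dd t+\ee(\dd M_t+\xi_t\dd t).
\end{equation}
Let $P_t$ be the transition kernel of $Z$, and let $M^*=\sup_{t\le T}|M_t|$ and $V_\kappa(z)=e^{\kappa|z|}$. The next two lemmas are proved in \ref{app:drift} and \ref{app:overlap}.

\begin{lemma}\label{lem:drift}
There are $C_0,\kappa_0>0$, valid on a neighbourhood of $(a,b)$, such that the following holds for all $m>0$ and $0<\kappa\le\kappa_0$. Given $Z_0=z$,
\begin{equation}\label{eq:Mstar}
\sup_{t\le T}|Z_t|\le C_0(|z|+M^*),\qquad \E_ze^{\kappa M^*}\le3e^{C_0\kappa^2(m+|z|)} .
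\end{equation}
Moreover, with $K_\kappa=9e^{C_0\kappa^2m}$,
\begin{equation}\label{eq:drift}
P_{nT}V_\kappa\le2^{-n}V_\kappa+K_\kappa,\qquad n\ge1,
\end{equation}
and every law $\pi$ that is invariant for some $P_{nT}$ satisfies $\pi(V_\kappa)\le K_\kappa$.
\end{lemma}

The \emph{overlap} of two finite measures is the total mass of their minimum.

\begin{lemma}\label{lem:overlap}
Fix $(a,b)$ and $R>0$.
\begin{itemize}
\item[(a)] For each $m>0$ there are $n\ge1$ and $\alpha>0$ such that $P_{nT}(z,\cdot)$ and $P_{nT}(z',\cdot)$ have overlap at least $\alpha$ whenever $|z|,|z'|\le R$.
\item[(b)] There are $m_0$ and $\alpha>0$ such that $P_T(z,\cdot)$ and $P_T(z',\cdot)$ have overlap at least $\alpha$ whenever $m\ge m_0$ and $|z|,|z'|\le R\sqrt m$.
\end{itemize}
\end{lemma}

Let $\beta(k)$ be the coefficient of absolute regularity between $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge k}$. It dominates the strong mixing coefficient.

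\begin{proposition}\label{prop:stat}
For every $\mu>0$ the process $Z$ has a unique invariant law $\pi$, and $P_t(z,\cdot)\to\pi$ in total variation for every $z$. In the stationary regime $Y_1$ has an exponential moment and
\begin{equation}\label{eq:beta}
\beta(k)\le Ce^{-ck}.
\end{equation}
There is $m_0$, depending only on $(a,b)$, such that for $m\ge m_0$ the constants in \eqref{eq:beta} can be chosen independent of $m$, and $\|Y_1-m\|_{L^4}\le C\sqrt m$.
\end{proposition}
\begin{proof}
We use the argument of \cite{hairer2011}. For a fixed $m$ take $\kappa=\kappa_0$. For the uniform statement take $\kappa=m^{-1/2}$, so that $K_\kappa=9e^{C_0}$. Write $V=V_\kappa$ and $K=K_\kappa$. By Lemmas \ref{lem:drift} and \ref{lem:overlap} there is a kernel $P=P_{nT}$ with $PV\le V/2+K$, such that $P(z,\cdot)$ and $P(z',\cdot)$ have overlap at least $\alpha\in(0,1]$ whenever $s:=V(z)+V(z')\le8K$. In the uniform case $n=1$ and $\alpha$ does not depend on $m$.

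Let $\delta=\alpha/(2K)$ and $\|\nu\|_V=\int(1+\delta V)\,\dd|\nu|$. For $z\ne z'$ we have $\|\delta_z-\delta_{z'}\|_V=2+\delta s$, while
\[
\|P(z,\cdot)-P(z',\cdot)\|_V\le
\begin{cases}
2(1-\alpha)+\delta s/2+2\delta K=2-\alpha+\delta s/2,& s\le8K,\\
2+\delta s/2+2\delta K\le2+3\delta s/4,& s>8K .
\end{cases}
\]
In the second case $\delta s>4\alpha$. In both cases the bound is at most $(1-\alpha/6)(2+\delta s)$. Integrating against a coupling of the positive and negative parts of $\nu-\nu'$ shows that $P$ is a contraction, with factor $1-\alpha/6$, on the complete space of laws that integrate $V$.

Let $\pi$ be the fixed point. By Lemma \ref{lem:drift} it is the only $P$-invariant law. Since $\pi P_t$ is also $P$-invariant, $\pi P_t=\pi$ for all $t$. The total variation distance to $\pi$ does not increase with time, so
\[
\|P_t(z,\cdot)-\pi\|_{\mathrm{TV}}\le3(1-\alpha/6)^{\lfloor t/(nT)\rfloor}V(z).
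\]
By the Markov property $\beta(k)\le\int\|P_{k-1}(z,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(\dd z)$. With $\pi(V)\le K$ this gives \eqref{eq:beta}.

Finally, $|\lambda_t-m|\le|\bb||Z_{t-}|$, so \eqref{eq:Mstar} gives $|Y_1-m|\le C(|Z_0|+M^*)$. By Lemma \ref{lem:drift}, $|Z_0|$ and $M^*$ have exponential moments under $\pi$. With $\kappa=m^{-1/2}$ the lemma bounds $\E e^{|Z_0|/\sqrt m}$ and $\E e^{M^*/\sqrt m}$ uniformly for large $m$.
\end{proof}

In the rest of the paper the process is stationary and indexed by $\R$. We write
\[
\bar m=\E Y_1,\qquad \gamma(k)=\Cov(Y_0,Y_k),\qquad \rho(k)=\gamma(k)/\gamma(0).
\]

\section{Autocovariance and autocorrelation of the rectified process}\label{sec:acf}

\subsection{Validity of the closed form}

\begin{proposition}\label{prop:closed}
Let Assumption \ref{ass} hold, and let $g$ be given by \eqref{eq:g}.
\begin{itemize}
\item[(a)] There are $C,c,m_0>0$, depending only on $(a,b)$, such that for all $m\ge m_0$ and $k\ge0$
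\begin{equation}\label{eq:main}
0\le\bar m-m\le Ce^{-cm},\qquad |\gamma(k)-m\,g(k)|\le Ce^{-c(m+k)} .
\end{equation}
\item[(b)] On any compact set of pairs $(a,b)$ that satisfy Assumption \ref{ass}, a single choice of $C$ and $c$ gives
\begin{equation}\label{eq:unif}
|\bar m-m|+\sup_k|\gamma(k)-m\,g(k)|\le Ce^{-cm}\qquad\text{for all }m\ge1 .
\end{equation}
\item[(c)] If $h\ge0$, then $\bar m=m$ and $\gamma=m\,g$ for every $\mu>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $\At$ is stable, the last form of \eqref{eq:Z} gives $\bb^\top Z_t=\int_{-\infty}^t\psi(t-s)(\dd M_s+\xi_s\dd s)$. Also $\dd N_t-m\,\dd t=\dd M_t+\xi_t\dd t+\bb^\top Z_t\dd t$. Integrating over $(k-1,k]$ we obtain
\begin{equation}\label{eq:LD}
Y_k-m=L_k+D_k,\qquad L_k=\int u(k-s)\,\dd M_s,\qquad D_k=\int u(k-s)\,\xi_s\,\dd s .
\end{equation}
For linear Hawkes processes this is the martingale representation of \cite{bacry2012}. As $\E\lambda_t=\bar m$, the isometry for stochastic integrals gives $\E L_0L_k=\bar m\,g(k)$. Furthermore
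\begin{equation}\label{eq:mean}
\|D_k\|_{L^2}\le\|u\|_{L^1}\|\xi_0\|_{L^2},\qquad \bar m-m=\E D_k=\frac{\E\xi_0}{1-\hat h(0)}\ge0 .
\end{equation}

If $h\ge0$, then $\bb^\top X_t=\int_{-\infty}^th(t-s)\dd N_s\ge0$. Hence $\xi\equiv0$, which proves (c).

For (b), let $B>0$ bound $|\bb|$ on a neighbourhood where Lemma \ref{lem:drift} applies. Then $\xi_0\le B|Z_0|\one_{\{|Z_0|>m/B\}}$. Using $x^2\le2\kappa^{-2}e^{\kappa x}$, we get for $\kappa\le\kappa_0/2$
\[
\E\xi_0^2\le2B^2\kappa^{-2}e^{-\kappa m/B}\,\pi(V_{2\kappa})\le18B^2\kappa^{-2}\exp\big(4C_0\kappa^2m-\kappa m/B\big).
\]
Fix $\kappa$ with $4C_0\kappa\le1/(2B)$. Then $\E\xi_0^2\le Ce^{-cm}$. By \eqref{eq:LD} and the Cauchy--Schwarz inequality,
\[
|\gamma(k)-m\,g(k)|\le(\bar m-m)g(0)+2\sqrt{\bar m\,g(0)}\,\|D_0\|_{L^2}+\|D_0\|_{L^2}^2 .
\]
Together with \eqref{eq:mean}, this proves \eqref{eq:unif} on a neighbourhood of each pair, and so on compact sets.

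For (a), the inequality of \cite{davydov1968} gives $|\gamma(k)|\le C\beta(k)^{1/2}\|Y_1-m\|_{L^4}^2$ for $k\ge1$. By Proposition \ref{prop:stat} and \eqref{eq:g}, it follows that $|\gamma(k)-m\,g(k)|\le Cme^{-ck}$ for $m\ge m_0$. The geometric mean of this bound and \eqref{eq:unif} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The exponential order in $m$ cannot be improved for the mean. Suppose that $h(0)>0$ and that $h$ takes a negative value. Choose $\delta,t_0>0$ with $h\ge0$ on $[0,\delta]$ and $h\le-\delta$ on $[t_0,t_0+\delta]$. For large $m$ we have $|X_0|\le Cm$ with probability at least $1/2$. On this event $|\bb^\top e^{\A t}X_0|\le\mu/2$ for $t\ge t_1$, where $t_1$ does not depend on $m$. Let $n=\lceil3\mu/\delta\rceil$ and $t_2=t_1+t_0+\delta$. By \eqref{eq:dens}, the conditional probability that $[0,t_2]$ contains exactly $n$ jumps, all in $[t_1,t_1+\delta]$, is at least $(\mu\delta/2)^ne^{-Cm}/n!$. This is at least $e^{-C'm}$, and in that case $\xi_{t_2}\ge n\delta-3\mu/2\ge\mu$. By \eqref{eq:mean}, $\bar m-m\ge e^{-C''m}$ for large $m$.
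\end{remark}

\subsection{Asymptotic distribution of the empirical autocovariances}

The central limit theorem of \cite{mpr2022} carries over to sign-changing kernels, and its moment hypothesis is automatically satisfied.

\begin{proposition}\label{prop:clt}
Let Assumption \ref{ass} hold and let $\mu>0$. For a fixed $d$, let $W_k$ be the vector with entries $Y_k$ and $(Y_k-\bar m)(Y_{k+j}-\bar m)$, $j=0,\dots,d$. Then
\[
\frac1{\sqrt n}\sum_{k=1}^n(W_k-\E W_k)\Rightarrow\mathcal N_{d+2}(\mathbf 0,\Sigma),\qquad \Sigma=\sum_{k\in\mathbb Z}\Cov(W_0,W_k).
\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:stat}, every linear combination of the entries of $W_k$ is stationary, has all moments, and has exponentially decaying strong mixing coefficients. Such a sequence satisfies the central limit theorem, with variance equal to the sum of its autocovariances \citep[Theorem 18.5.3]{ibragimov1971}. The Cram\'er--Wold device completes the proof.
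\end{proof}

\section{Attainable autocorrelation functions}\label{sec:range}

In this section a \emph{model} is a stationary rectified CARMA-Hawkes process that satisfies Assumption \ref{ass}. We build models by prescribing the resolvent $\psi$ as a finite sum of damped oscillations. Writing $\hat\psi=b/\tilde a$ with $\tilde a$ monic and stable, we put $a=\tilde a+b$ and check Proposition \ref{prop:crit}(c). We use the notation $\sinc x=(\sin x)/x$.

\subsection{Exact matching of finitely many lags}

A vector $r=(r_1,\dots,r_d)$ is called \emph{positive definite} if the matrix $[r_{|i-j|}]_{i,j=0}^d$, with $r_0=1$, is positive definite. We need one more lemma, proved in \ref{app:cont}.

\begin{lemma}\label{lem:cont}
For a fixed order $p$, the quantities $\bar m$ and $\gamma(k)$ are continuous functions of $(a,b,m)$ on the set where Assumption \ref{ass} holds and $m>0$.
\end{lemma}

\begin{proposition}\label{prop:exact}
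Let $d\ge1$. A vector $r\in\R^d$ equals $(\rho(1),\dots,\rho(d))$ for some model if and only if it is positive definite. In that case, for every sufficiently large $\ell$ there is a model of order $(p,q)=(d+1,d)$ such that
\[
\E Y_1=\ell\qquad\text{and}\qquad\rho(k)=r_k,\quad k=1,\dots,d .
\]
\end{proposition}
\begin{proof}
\emph{Necessity.} Take a ball of initial states with positive stationary probability. For a large integer $n$ and every state in the ball, the intensity stays above $\mu/2$ after time $n$ as long as no jump has occurred. By \eqref{eq:dens}, the vector $(Y_{n+1},\dots,Y_{n+d+1})$ equals zero, and equals each unit vector, with positive probability. No nontrivial linear combination of its entries is constant, so its covariance matrix is nonsingular.

\emph{Sufficiency, step 1: a trigonometric representation.} By the Yule--Walker equations, a positive definite $r$ consists of the first autocorrelations of an autoregression with positive spectral density. Let $\sigma$ be the image of its spectral measure under $x=\cos\omega$, and recall that $\cos k\omega$ is a polynomial of degree $k$ in $x$.

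If $d=2n-1$, apply to $\sigma$ the Gauss quadrature with $n$ nodes. If $d=2n$, apply the Gauss--Radau quadrature with $n$ free nodes and the fixed node $x=1$. Both rules have positive weights and distinct free nodes in $(-1,1)$, and both are exact up to degree $d$ \citep[Section 1.4]{gautschi2004}. Hence
\begin{equation}\label{eq:quad}
r_k=\sum_jw_j\cos k\omega_j,\qquad k=0,\dots,d,
\end{equation}
with $w_j>0$ and distinct $\omega_1,\dots,\omega_n\in(0,\pi)$. For even $d$ the sum has an additional index $j=0$, with $\omega_0=0$.

The right-hand side of \eqref{eq:quad} depends on $d+1$ free variables, and its Jacobian is nonsingular. Indeed, a left null vector would give a polynomial of degree at most $d$ with a double zero at each free node and, for even $d$, a zero at $1$. These are $d+1$ zeros. By the inverse function theorem, \eqref{eq:quad} holds for all $r'$ in a closed ball $\mathcal B$ with centre $r$ and some radius $\delta>0$, with $r'_0=1$. The weights and frequencies have the same properties as above and depend continuously on $r'$.

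\emph{Step 2: the kernels.} For $r'\in\mathcal B$ and $0<\varepsilon\le1$ put
\[
\psi(t)=e^{-\varepsilon t}\sum_jc_j\cos\omega_jt,\qquad c_0=\sqrt{2w_0},\qquad c_j=\frac{2\sqrt{w_j}}{\sinc(\omega_j/2)}\quad(j\ge1).
\]
The transform $\hat\psi$ is a positive combination of the fractions $1/(\zeta+\varepsilon\pm i\omega_j)$. It has $d+1$ poles, and its real part is positive on the imaginary axis. Thus Assumption \ref{ass} holds with $p=d+1$. Since $b_{p-1}=\psi(0)>0$, we have $q=d$.

The function $u$ is bounded on $[0,1]$. For $t\ge1$,
\[
u(t)=\int_{t-1}^t\psi(s)\,\dd s=e^{-\varepsilon t}\Big(\sum_jc_j\sinc(\omega_j/2)\cos\big(\omega_j(t-\tfrac12)\big)+O(\varepsilon)\Big).
\]
The quantity $\varepsilon\int_0^\infty e^{-2\varepsilon t+i\nu t}\dd t$ equals $1/2$ for $\nu=0$ and is at most $\varepsilon/|\nu|$ in modulus otherwise. On $\mathcal B$ the nonzero numbers among $\omega_i\pm\omega_j$ stay away from zero. Consequently, as $\varepsilon\to0$,
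\[
\varepsilon g(k)\to\sum_jw_j\cos k\omega_j=r'_k,\qquad k=0,\dots,d,
\]
uniformly on $\mathcal B$. Fix $\varepsilon$ such that $(g(k)/g(0))_{k=1}^d$ lies within $\delta/2$ of $r'$ for all $r'\in\mathcal B$.

\emph{Step 3: a fixed point.} The pairs $(a,b)$ just constructed depend continuously on $r'$ and form a compact set. Let $\boldsymbol\rho(r',m)$ and $\bar m(r',m)$ be the first $d$ autocorrelations and the mean of the corresponding model. By \eqref{eq:unif}, for all large $m$ and all $r'\in\mathcal B$,
\[
|\boldsymbol\rho(r',m)-r'|\le\delta,\qquad|\bar m(r',m)-m|\le1 .
\]
For large $\ell$, the map
\[
(r',m)\mapsto\big(r+r'-\boldsymbol\rho(r',m),\ \ell+m-\bar m(r',m)\big)
\]
therefore sends $\mathcal B\times[\ell-1,\ell+1]$ into itself. It is continuous by Lemma \ref{lem:cont}. Brouwer's theorem gives a fixed point, at which $\boldsymbol\rho=r$ and $\bar m=\ell$.
\end{proof}

\begin{remark}
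A lower bound on the mean is unavoidable. Any stationary count series with mean $\ell\in(0,1)$ has $\gamma(0)\ge\ell-\ell^2$ and $\gamma(k)\ge-\ell^2$, so $\rho(k)\ge-\ell/(1-\ell)$.
\end{remark}

A count of parameters suggests that an order close to $d/2$ might be enough. For the closed form this is false.

\begin{proposition}\label{prop:order}
Let $p\le d$. The vectors $(g(k)/g(0))_{k=1}^d$, over all pairs $(a,b)$ of order $p$ with $\At$ stable, stay at a positive distance from $r^*=(0,\dots,0,(-1)^d)$. In particular they miss a nonempty open set of positive definite vectors.
\end{proposition}
\begin{proof}
Let $\nu$ be the probability measure on the unit circle with Fourier coefficients $g(k)/g(0)$. Let $s_1,\dots,s_p$ be the eigenvalues of $\At$, and put
\[
\phi(\zeta)=\prod_{j=1}^p(1-e^{s_j}\zeta)=\sum_{j=0}^p\phi_j\zeta^j .
\]
For $t\ge1$ we have $u(t)=\bb^\top\At^{-1}(e^{\At}-\I)e^{\At(t-1)}\ee$. By the Cayley--Hamilton theorem for $e^{\At}$, the function $\tilde u(t)=\sum_j\phi_ju(t-j)$ vanishes outside $[0,p+1)$. The Fourier coefficients of $|\phi|^2\nu$ are $\langle\tilde u,\tilde u\rangle_k/g(0)$, so they vanish for $|k|>p$.

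Suppose that a sequence of the vectors in question converges to $r^*$. Along a subsequence, $\nu$ converges weakly to some $\nu^*$ and each $e^{s_j}$ converges to some $\zeta_j$. The $d$-th Fourier coefficient of $\nu^*$ is $(-1)^d$, so $\nu^*$ is carried by the $d$ solutions of $\zeta^d=(-1)^d$. Its coefficients of orders $1,\dots,d-1$ vanish, so it is uniform on these solutions.

Let $\phi^*(\zeta)=\prod_j(1-\zeta_j\zeta)$. The measure $|\phi^*|^2\nu^*$ has only finitely many nonzero Fourier coefficients, so it is absolutely continuous. It is also atomic, and hence it is zero. Thus $\phi^*$ vanishes at all $d$ solutions, one of which is $-1$.

If $e^{s_j}\to-1$, then $s_j$ is eventually non-real. Its conjugate is another eigenvalue whose exponential tends to $-1$. So $-1$ is at least a double root of $\phi^*$, and $p\ge d+1$. This contradiction proves the first claim. The second follows because $tr^*$ is positive definite for $0\le t<1$.
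\end{proof}

By \eqref{eq:main}, the same open set is missed by the large-baseline limits of the true autocorrelations of all models with $p\le d$.

\subsection{Approximation at all lags}

We now approximate a whole autocovariance function, including the ratio of variance to mean. The construction exploits aliasing. Resonances at very different frequencies hardly interact in continuous time, but the increments see their frequencies only modulo $2\pi$.

\begin{proposition}\label{prop:dense}
Let $\gamma^*$ be a real, even, positive semidefinite sequence with $\sum_k|\gamma^*(k)|<\infty$, and let $\delta>0$. There is a pair $(a,b)$ satisfying Assumption \ref{ass} such that, for all sufficiently large $\mu$,
\[
\sum_{k\in\mathbb Z}\Big|\frac{\gamma(k)}{\E Y_1}-\gamma^*(k)\Big|<\delta .
\]
Consequently, the uniform limits of autocorrelation functions of models are exactly the autocorrelation functions that tend to zero.
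\end{proposition}
\begin{proof}
By \eqref{eq:main}, $\gamma/\bar m\to g$ in $\ell^1$ as $\mu\to\infty$. It is therefore enough to approximate $\gamma^*$ by $g$. Taking Fej\'er means and adding a small constant at lag zero, we may assume that $f(\omega)=\sum_k\gamma^*(k)e^{ik\omega}$ is a strictly positive trigonometric polynomial. We build the function $U$ of \eqref{eq:u} as a sum $U_0+U_1+U_2$. Each $U_j$ vanishes for $t<0$, and we write $u_j(t)=U_j(t)-U_j(t-1)$.

\emph{Step 1: the frequency zero.} Let $U_0(t)=\sqrt{f(0)}\,(1-e^{-\eta t})$ and $g_0(k)=\langle u_0,u_0\rangle_k$. The function $f_0(\omega)=\sum_kg_0(k)e^{ik\omega}$ is smooth and even, and Poisson summation gives
\[
f_0(\omega)=f(0)\sum_{l\in\mathbb Z}\sinc^2\Big(\frac\omega2+\pi l\Big)\frac{\eta^2}{\eta^2+(\omega+2\pi l)^2}.
\]
The weights $\sinc^2(\omega/2+\pi l)$ sum to one. Hence $f_0(0)=f(0)$ and $f_0(\omega)\le f(0)/(1+\omega^2/\eta^2)$ on $[-\pi,\pi]$. Since $f$ is smooth, even and positive, $f(0)/f(\omega)\le1+C\omega^2$. We can thus fix $\eta>0$ such that $f_0\le f$.

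The function $G=(f-f_0)/(2-2\cos\omega)$ is then smooth, even and non-negative. Its Fourier coefficients $G_k=\pi^{-1}\int_0^\pi G(\omega)\cos k\omega\,\dd\omega$ are summable, and
\[
\gamma^*=g_0+\mathcal D(G_k)_k,\qquad\text{where }(\mathcal Dx)_k=2x_k-x_{k-1}-x_{k+1}.
\]
Multiply $G_k$ by $e^{-\varepsilon|k|}$ with a small $\varepsilon>0$, and then replace the integral by a fine Riemann sum. By dominated convergence we obtain a sequence
\[
x_k=e^{-\varepsilon|k|}\sum_{j=1}^Jw_j\cos k\omega_j,\qquad w_j\ge0,\quad\omega_j\in[0,\pi],
\]
such that $\|\gamma^*-g_0-\mathcal Dx\|_{\ell^1}$ is as small as we wish. We fix this sequence.

\emph{Step 2: aliased resonances.} For an integer $n\ge1$ put $\Omega_j=\omega_j+2\pi jn$ and
\[
U_1(t)=2\sqrt\varepsilon\,e^{-\varepsilon t}\sum_{j=1}^J\sqrt{w_j}\,\sin\Omega_jt .
\]
For integer $k$ we have $\cos k\Omega_j=\cos k\omega_j$. All sums $\Omega_i+\Omega_j$, and all differences $\Omega_i-\Omega_j$ with $i\ne j$, are at least $\pi n$ in modulus. Direct integration gives
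\[
\langle U_1,U_1\rangle_k=x_k+O\big(e^{-\varepsilon|k|}/n\big).
\]
Therefore $\langle u_1,u_1\rangle\to\mathcal Dx$ in $\ell^1$ as $n\to\infty$. By the Riemann--Lebesgue lemma, $\langle u_0,u_1\rangle_k\to0$ for each $k$. This convergence also holds in $\ell^1$, because $|u_0(t)|+|u_1(t)|\le Ce^{-ct}$ uniformly in $n$.

\emph{Step 3: removal of the Poisson noise.} We need $U(0)=1$, and we achieve it with a fast inhibitory term,
\[
U_2(t)=\frac1n+\Big(1-\frac1n\Big)e^{-nt}.
\]
For the norm $\|v\|_*=\sum_k\|v\|_{L^2(k,k+1)}$, the Cauchy--Schwarz inequality gives $\sum_k|\langle v,w\rangle_k|\le\|v\|_*\|w\|_*$. The norms $\|u_0\|_*$ and $\|u_1\|_*$ are bounded in $n$, and $\|u_2\|_*=O(n^{-1/2})$. Hence $g\to g_0+\mathcal Dx$ in $\ell^1$.

\emph{Step 4: stability.} The resolvent is $\psi=U'$ on $(0,\infty)$, and
\[
1+\hat\psi(\zeta)=\zeta\hat U(\zeta)=\frac{\sqrt{f(0)}\,\eta}{\zeta+\eta}+2\sqrt\varepsilon\sum_{j=1}^J\frac{\sqrt{w_j}\,\Omega_j\,\zeta}{(\zeta+\varepsilon)^2+\Omega_j^2}+\frac{\zeta+1}{\zeta+n}.
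\]
All poles have negative real part. On the imaginary axis every term has non-negative real part, and the last one has positive real part. Proposition \ref{prop:crit}(c) applies, and the first claim is proved.

For the second claim, the autocorrelations of a model tend to zero by Proposition \ref{prop:stat}. A uniform limit of them is thus an autocorrelation function that tends to zero. Conversely, any such function $\rho^*$ is the uniform limit, as $\varepsilon\to0$, of the summable autocorrelation functions $e^{-\varepsilon|k|}\rho^*(k)$, to which the first claim applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

The closed-form autocovariance of the CARMA(p,q)-Hawkes model does not depend in an essential way on the sign of the kernel. For non-negative kernels it is exact. For the rectified model under Assumption \ref{ass} it is an approximation whose error decays exponentially in the baseline and in the lag. With sign-changing kernels and a large mean, positive definiteness is the only constraint on finitely many autocorrelations, and order $d+1$ is enough for $d$ lags. We have not determined the best constant $c$ in \eqref{eq:main}. Our lower bound on the order concerns the closed form, and it leaves open whether strongly rectified models with a small baseline can do better.

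\appendix

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

We work on a bounded neighbourhood of $(a,b)$ given by Proposition \ref{prop:crit}(a). Since $F_m(z)=mF_1(z/m)$, the flow of $F_m$ is $m\varphi_t(z/m)$. The field $F_m$ vanishes at the origin and has Lipschitz constant at most $\|\A\|+|\bb|$. The second form of \eqref{eq:Z} and Gronwall's lemma give $|Z_t-m\varphi_t(z/m)|\le CM^*$ for $t\le T$. Hence, with $C_1$ independent of $m$ and $z$,
\begin{equation}\label{eq:gron}
\sup_{t\le T}|Z_t|\le C_1(|z|+M^*),\quad|Z_T|\le\frac{|z|}3+C_1M^*,\quad\int_0^T\lambda_t\,\dd t\le C_1(m+|z|+M^*).
\end{equation}

For $0<\vartheta\le1$ we have $e^{\pm\vartheta}-1\mp\vartheta\le\vartheta^2$. The processes $\exp(\pm\vartheta M_t-\vartheta^2\int_0^t\lambda_s\dd s)$ are therefore supermartingales. By the maximal inequality,
\[
H=\sup_{t\le T}\Big(\vartheta|M_t|-\vartheta^2\int_0^t\lambda_s\,\dd s\Big)
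\]
satisfies $\mathbb P_z(H>y)\le2e^{-y}$, and so $\E_ze^{H/2}\le3$. By \eqref{eq:gron}, $\vartheta M^*\le H+C_1\vartheta^2(m+|z|+M^*)$. If $C_1\vartheta\le1/2$, this gives
\[
\frac{\vartheta M^*}4\le\frac H2+\frac{C_1\vartheta^2(m+|z|)}2 .
\]
Taking $\vartheta=4\kappa$ proves \eqref{eq:Mstar}.

The second bound in \eqref{eq:gron} now gives, for all sufficiently small $\kappa$,
\[
P_TV_\kappa(z)\le3e^{\kappa|z|/3+C\kappa^2(m+|z|)}\le3e^{C\kappa^2m}\sqrt{V_\kappa(z)}\le\tfrac12V_\kappa(z)+\tfrac92e^{2C\kappa^2m}.
\]
Iteration yields \eqref{eq:drift}, after enlarging $C_0$. If $\pi$ is invariant for $P_{nT}$, then for all $j\ge1$ and $L>0$
\[
\pi(V_\kappa\wedge L)\le\pi\big((2^{-jn}V_\kappa+K_\kappa)\wedge L\big).
\]
Let first $j$ and then $L$ tend to infinity. \qed

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

Using several successive jumps to create a density is the method of \cite{duarte2019}. Let $\Phi(s)=\sum_{i=1}^pe^{\A s_i}\ee$. The vectors $\ee,\A\ee,\dots,\A^{p-1}\ee$ form a basis. Hence the vectors $e^{\A s}\ee$, with $s$ in any nonempty open interval, span $\R^p$. Given nonempty open intervals $I_1,\dots,I_p$, we can therefore choose $s_i\in I_i$ successively so that the partial derivatives $\A e^{\A s_i}\ee$ of $\Phi$ are linearly independent. The inverse function theorem then gives the following fact.
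\begin{itemize}
\item[($*$)] The image under $\Phi$ of Lebesgue measure on $I_1\times\dots\times I_p$ dominates a positive multiple of Lebesgue measure on some cube $\mathcal Q$ with sides parallel to the axes.
\end{itemize}

\emph{Part (a).} Choose $D>1$ with $p\sup_{t\ge D-1}|h(t)|\le\mu/4$, and let $I_i=(iD,iD+1)$. The initial states $x=X_0$ under consideration form a bounded set. Take $t=nT>pD+1$ so large that, for all of them, $|\bb^\top e^{\A r}x|\le\mu/4$ for $r\ge t-pD-1$, and $|e^{\A t}x|$ is less than a quarter of the side of $\mathcal Q$.

Consider the paths with exactly $p$ jumps in $[0,t]$, at the times $t-s_i$ with $s_i\in I_i$. The intensity at each jump is at least $\mu/2$, and the integrated intensity is bounded. So the density \eqref{eq:dens} is bounded below, uniformly in $x$. On these paths $X_t=e^{\A t}x+\Phi(s)$. By ($*$), all the laws of $X_t$ dominate a fixed positive multiple of Lebesgue measure on the concentric cube of half the side.

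\emph{Part (b).} Let $\mathbb Q$ be the law on $[0,T]$ of a Poisson process $N$ of rate $m$, and put $M^0_t=N_t-mt$. By the first form of \eqref{eq:Z}, the state is the following functional of the path:
\[
Z^z_t=e^{\A t}z+\int_0^te^{\A(t-s)}\ee\,\dd M_s^0 .
\]
Let $\nu_z$ be the law of $Z_T^z$ under $\mathbb Q$. All estimates below are uniform in $|z|,|z'|\le R\sqrt m$ and in large $m$.

We first show that $\nu_z$ and $\nu_{z'}$ have overlap at least some $\alpha_0>0$. Write $N$ as a sum of $\lfloor m\rfloor$ independent Poisson processes of rate one and an independent remainder. Apply ($*$) with $I_i=(0,T)$. It shows that each process of rate one contributes to $Z^z_T$ a vector whose law is a mixture containing, with a fixed weight $\varepsilon_0>0$, the uniform law on a cube. Condition on which contributions are drawn from this uniform law. With probability at least $1/2$ their number $n$ exceeds $\varepsilon_0m/2$. Then $Z_T^z=e^{\A T}z+S_n+S'$, where $S_n$ is a sum of $n$ independent uniform vectors, $S'$ is independent of $S_n$, and neither depends on $z$.

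After centring, the coordinates of $S_n$ are independent and have symmetric unimodal densities. For a variable $S$ with such a density, the laws of $S$ and $S+y$ have overlap $\mathbb P(|S|>|y|/2)$. The shifts that occur here satisfy $|y|\le|e^{\A T}(z-z')|\le C\sqrt n$, so this probability is bounded below by the central limit theorem. The overlap of two product measures is at least the product of the overlaps. Overlap does not decrease under convolution with a common law, and it is concave under mixtures. This gives $\alpha_0$.

We now pass from $\mathbb Q$ to the law of the Hawkes process started at $z$. Let $\Lambda_z$ be the density of the latter with respect to $\mathbb Q$. Integration by parts gives $\sup_{t\le T}|Z^z_t|\le C(|z|+\sup_{t\le T}|M^0_t|)$. By Doob's inequality there is $R'$ such that the event $\mathcal E=\{\sup_{t\le T}|Z_t^z|\le R'\sqrt m\}$ has $\mathbb Q$-probability at least $1-\alpha_0/8$. Put
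\[
v_t=m^{-1}\bb^\top Z^z_{t-}\one_{\{|Z^z_{t-}|\le R'\sqrt m\}}.
\]
This process is predictable, and $|v_t|\le C/\sqrt m\le1/2$ for large $m$. On $\mathcal E$ we have $\lambda_t=m(1+v_t)$, so \eqref{eq:dens} gives
\[
\log\Lambda_z=\int_0^T\log(1+v_t)\,\dd M^0_t+m\int_0^T\big(\log(1+v_t)-v_t\big)\dd t .
\]
The first integral has a bounded second moment under $\mathbb Q$, and the second is bounded. Hence there is $c_1>0$ with $\mathbb Q(\Lambda_z<c_1)\le\alpha_0/4$.

The measure $\nu'_z=\mathbb Q(Z_T^z\in\cdot\,,\ \Lambda_z\ge c_1)$ is dominated by $\nu_z$ and has lost at most $\alpha_0/4$ of its mass. Also $P_T(z,\cdot)\ge c_1\nu_z'$. Therefore $P_T(z,\cdot)$ and $P_T(z',\cdot)$ have overlap at least $c_1\alpha_0/2$. \qed

\section{Proof of Lemma \ref{lem:cont}}\label{app:cont}

Write $\theta=(a,b,m)$. For a fixed configuration of jumps in $[0,t]$, both $Z_t$ and the density \eqref{eq:dens} are continuous in $(\theta,z)$. By Scheff\'e's lemma, the law of $N$ on $[0,t]$ is continuous in $(\theta,z)$ for the total variation distance. It follows that $P_t^\theta f(z)$ is jointly continuous for every bounded continuous $f$. The same is true of the probability, given $Z_0=z$, of any value of $(Y_1,\dots,Y_{k+1})$.

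Let $\theta_n\to\theta$. By Lemma \ref{lem:drift} the invariant laws $\pi_n$ are tight. By the joint continuity, each of their limit points is invariant for $P^\theta_t$, and so it equals $\pi$ by Proposition \ref{prop:stat}. Thus the stationary laws of $(Y_1,\dots,Y_{k+1})$ converge. Lemma \ref{lem:drift} and the bound $|Y_1-m|\le C(|Z_0|+M^*)$ give an exponential moment of $Y_1$ that is uniform in $n$. The means and covariances therefore converge as well. \qed

\end{document}
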